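\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Monotone Time-Varying Priorities in a Critical Queue:\\ Jamming and Universality of the Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Priorities that change while a task waits have been proposed as a source of the diverse waiting time exponents of human dynamics. We examine this proposal in a queue where every task stays until it is executed. Tasks arrive as a Poisson process at the critical rate, and the priority of each is a uniform random weight times a common monotone function $f$ of its age. We prove that for every such $f$ either waiting times diverge as the system grows old, or they have a proper limit whose tail exponent, if it exists, is $3/2$. We give an explicit necessary and sufficient condition for the first alternative, which we call jamming. For smooth $f$ with local growth exponent in a compact subset of $(0,1)$, the condition is $\int^\infty f(a)^2a^{-2}da=\infty$. For $f(a)=a^\beta$ we obtain the exact tail amplitude when $0<\beta<1/2$, and a nonstationary scaling limit with exponent $1+\beta$ when $1/2<\beta<1$.
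\end{abstract}

\maketitle

\section{Introduction}

The time that people take to respond to one another varies over many orders of magnitude. Records of correspondence are commonly described by a waiting time distribution $P(\tau)\sim\tau^{-\alpha}$, with $\alpha$ close to $1$ for e-mails and to $3/2$ for letters~\cite{Barabasi2005,Oliveira2005}. Barab\'asi attributed such tails to the habit of doing the most urgent task first. In a list of variable length with fixed priorities~\cite{Cobham1954}, this habit gives $\alpha=3/2$ once tasks arrive as fast as they can be executed~\cite{Vazquez2006,Grinstein2006}. A basic question is which features of behavior can change this exponent. Strongly bursty arrivals can do so~\cite{Masuda2009}. Another candidate is that priorities do not stay fixed, since interest fades and deadlines approach.

Earlier studies of this second possibility point in different directions. Jo, Pan, and Kaski~\cite{Jo2012} followed one task whose priority varies as a power of time, against a competitor that is replaced at every step. They found continuously tunable exponents, such as $\alpha=2-\gamma$ for a slow decay $t^{-\gamma}$ and $\alpha=\beta+2$ for a growth $t^\beta$, and suggested treating several competing tasks with varying priorities. Blanchard and Hongler~\cite{Blanchard2007} concluded from population and deadline models that aging removes the tails created by the priority rule. In queuing theory, growing priorities have been analyzed through mean waiting times~\cite{Kleinrock1964,Kleinrock1967,Netterman1979,Haviv2015} and, for linear growth and rules equivalent to it, through recursions for Laplace transforms~\cite{Stanford2014,Li2017}. With finitely many linear growth rates, the mean waiting time of every class diverges as the load approaches its critical value~\cite{Oz2020}. These results do not tell us what a general aging profile does to the exponent $3/2$.

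In this paper we answer that question for every monotone profile, with Poisson arrivals at the critical load. We keep the form of priority used in Ref.~\cite{Jo2012}, a uniform weight times a function of age, but apply it to all tasks and let none of them disappear. The exponent then cannot be tuned. Either the queue jams, so that the waiting time of a typical task diverges with the age of the system, or the only possible exponent is $3/2$. Decreasing priorities never jam. For increasing priorities we find the exact boundary, which lies near growth as the square root of age. It depends on the shape of the profile as well as on its size: $\sqrt a/\ln a$ does not jam, while a staircase just below it does.

Section~\ref{sec:model} defines the model and treats decreasing, increasing, and power-law increasing priorities in turn. Section~\ref{sec:empirical} discusses the interpretation of measured exponents, and Section~\ref{sec:conclusion} concludes.

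\section{Model}
\label{sec:model}

Tasks arrive as a Poisson process of rate one and receive independent weights $x$, uniform on $(0,1)$. A task of age $a$ has priority $xf(a)$, where the profile $f:(0,\infty)\to(0,\infty)$ is monotone. At each integer time the agent executes the waiting task of highest priority, if there is one. Ties have probability zero. The list is empty at time $-m$, and we denote by $H_n$ the priority executed at step $n$, with $H_n=0$ if nothing is executed or if $n\le-m$.

We first note a monotonicity property, known for fixed priorities~\cite{Formentin2015}. Let two lists receive the same arrivals, and let one of them contain a single extra task. If the extra task is not on top, both lists execute the same task. If it is on top, it is executed, and the task executed by the smaller list, if any, becomes the extra task. Hence the lists always differ by at most one extra task, and this role can pass only to a task of lower current priority. In particular, starting earlier only enlarges the list.

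Let $G_m(t)$ be the mean number of tasks with age in $(t-1,t]$ that are waiting just after step $0$. It increases with $m$ to a limit $G(t)\le1$, which is nonincreasing in $t$. We define the long-time law of the waiting time $\tau\in\{0,1,\dots,\infty\}$, the number of steps at which a typical task is passed over, by
\begin{equation}
\Pr(\tau\ge t)=G(t),\qquad L(t)\equiv\E\min\{\tau,t\}=\sum_{j=1}^tG(j).
\end{equation}
Since thinning the arrivals also shrinks the list, this is equally the limit of the stationary laws as the arrival rate increases to one. The queue is called \emph{flowing} if $\tau<\infty$ almost surely, and \emph{jammed} if $\tau=\infty$ almost surely. It has \emph{exponent} $\alpha$ if $G(t)=t^{1-\alpha+o(1)}$.

When $f$ increases to infinity, we put
\begin{equation}\label{eq:D}
D_T(\delta)=\int_1^\infty\min\left\{\frac{\delta}{f(a)},\ \frac1{f(a)}-\frac1{f(a+T)}\right\}da
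\end{equation}
and consider the following condition: there are $c>0$ and numbers $\delta_j>0$ such that
\begin{equation}\label{eq:S}
\sum_j\delta_j<\infty\quad\text{and}\quad D_{2^j}(\delta_j)\ge c\,2^{j/2}\ \text{ for all large }j.\tag{S}
\end{equation}
Roughly, $D_T(\delta)$ is the number of tasks that a band of priorities of width $\delta$ can store during a time $T$. Condition~\eqref{eq:S} asks that bands of finite total width can absorb the fluctuations $\sqrt T$ of the arrivals on all time scales.

Below, $C$ denotes a constant that may depend on $f$ and change from line to line. The symbol $\asymp$ means equality up to constant factors, and $|\cdot|$ applied to a set is its Lebesgue measure.

\begin{theorem}\label{thm:main}
Let $f$ be any positive monotone profile in the above model.

(a) The queue is either flowing or jammed. It is jammed if and only if $f$ increases to infinity and \eqref{eq:S} fails.

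(b) If the queue is flowing, then
\begin{equation}\label{eq:main}
L(t)\ge\frac{\sqrt t}{e}\ \text{ for all }t,\qquad \liminf_{t\to\infty}\frac{L(t)}{\sqrt t\,\ln^3t}=0 .
\end{equation}
In particular, if it has an exponent, then $\alpha=3/2$.

(c) If $f(b)/f(a)\le C(b/a)^\beta$ for some $\beta<1/2$ and all $b\ge a\ge1$, then $G(t)\asymp t^{-1/2}$. This covers all bounded nondecreasing profiles and, with constants independent of $f$, all nonincreasing ones.
\end{theorem}

The last claim in (b) follows from Eq.~\eqref{eq:main}, because an exponent $\alpha$ gives $L(t)=t^{\max\{2-\alpha,0\}+o(1)}$. The next three subsections prove the rest.

\subsection{Arbitrary priority}
\label{subsec:any}

The length of the list does not depend on $f$. It is a reflected random walk whose steps are Poisson variables of mean one, minus one. By monotonicity, $L(t)$ is at least the mean length $t$ steps after an empty start. Spitzer's formula~\cite{Spitzer1956} for this mean gives, with $\Pi_j$ a Poisson variable of mean $j$,
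\begin{equation}\label{eq:lower}
L(t)\ge\sum_{j=1}^t\frac{\E(\Pi_j-j)^+}{j}=\sum_{j=1}^t\frac{e^{-j}j^j}{j!}\ge\frac{\sqrt t}{e}.
\end{equation}
The $j$th term is also the probability that the $j$th step is idle, and it tends to zero.

Since $G$ is nonincreasing, we have $[L(Kt)-L(t)]/(Kt)\le G(t)\le L(t)/t$ for every integer $K\ge1$. Taking $K$ large, we see that an upper bound $L(t)\le C\sqrt t$ for all $t$ implies $G(t)\asymp t^{-1/2}$. The inequality $G(t)\le L(t)/t$ also shows that the second relation in Eq.~\eqref{eq:main} forces the queue to be flowing.

\subsection{Decreasing priority}

Let $f$ be nonincreasing, which includes fixed priorities. In this subsection we start the empty list at time $0$. Fix a level $h>0$. Let $Q_n$ be the number of tasks with priority above $h$ left after step $n$, and let $I_n$ be the indicator of $H_n\le h$. Then $Q_nI_n=0$.

Adding one arrival changes each $Q_n$ by at most one. It also changes at most one of the $I_n$. Indeed, $I_n$ changes only when the extra task is the only task above $h$. After that step the extra task, if any, is not above $h$, and its priority never increases again.

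We turn this into a covariance bound by resampling, as in the Efron--Stein inequality~\cite{Efron1981}. Let $\omega_k$ be the arrivals in $(k-1,k]$, with their weights, and let $A_k$ be their number. The martingale differences of a variable $X$ are $\Delta_kX=\E[X-X^{(k)}\mid\omega_1,\dots,\omega_k]$, where $X^{(k)}$ is computed with an independent copy of $\omega_k$. The replacement removes $A_k$ tasks and adds one on average, so $|\Delta_kQ_n|\le A_k+1$ and $\sum_n|\Delta_kI_n|\le A_k+1$. Therefore
\begin{equation}
\sum_{n=1}^N\E Q_n\,\E I_n=-\sum_{n=1}^N\sum_{k=1}^n\E[\Delta_kQ_n\,\Delta_kI_n]\le N\,\E(A_1+1)^2=5N .
\end{equation}
By monotonicity $\E Q_n$ is nondecreasing and $\E I_n$ is nonincreasing. With $\iota=\E I_N$, we obtain $\iota\,\E Q_n\le5N/(N-n)$ for $n<N$.

Next, let $F_n$ count the tasks present just before the $n$th execution for which $n$ is the first step with priority at most $h$. Then
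\begin{equation}
Q_n=Q_{n-1}+A_n-F_n-(1-I_n).
\end{equation}
Since $\E F_n$ is also nondecreasing, $\E F_n\le\E F_N\le\iota$ for $n\le N$. A task of age at most $t$ that is waiting after step $n$ is counted in $Q_n$ or in one of $F_{n-t+1},\dots,F_n$. The mean number of such tasks is thus at most
\begin{equation}
\frac{5N}{(N-n)\iota}+t\iota .
\end{equation}
The law of $H_N$ has no atom in $(0,\infty)$, and $\Pr(H_N=0)\to0$. For $t>5$ and large $N$ we can therefore choose $h$ so that $\iota=\sqrt{5/t}$. Letting $N\to\infty$ and then $n\to\infty$, we get
\begin{equation}\label{eq:fading}
L(t)\le2\sqrt{5t},
\end{equation}
which is trivial for $t\le5$. With Subsection~\ref{subsec:any}, this proves Theorem~\ref{thm:main} for nonincreasing profiles.

\subsection{Increasing priority}

From now on $f$ is nondecreasing. Tasks can then cross a level from below, and the preceding argument fails. We instead compare the lowest priorities executed on successive time scales.

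\subsubsection{Reduction to a random walk}

We use the observation of Stanford, Taylor, and Ziedins~\cite{Stanford2014}, made for linear growth, that the waiting tasks are Poisson distributed given the executed priorities. Let $g(u)=|\{a>0:f(a)\le u\}|\in[0,\infty]$. Put $\Theta_n=0$ for $n\le-m$, and
\begin{equation}\label{eq:Theta}
\Theta_n(x)=\min\{\Theta_{n-1}(x)+1,\ g(H_n/x)\}=\min_{i\le n}\,[\,n-i+g(H_i/x)\,].
\end{equation}
We claim that, given $(H_i)_{i\le n}$, the pairs $(x,a)$ of the tasks waiting after step $n$ form a Poisson process of unit intensity on $\{0<x<1,\ 0<a<\Theta_n(x)\}$.

Suppose this holds for $n-1$. Just before the next execution the tasks are then Poisson on $\{a<\Theta_{n-1}(x)+1\}$. The part of this region with priority above $h$ has area
\begin{equation}
\mu_n(h)=\int_0^1[\Theta_{n-1}(x)+1-g(h/x)]^+dx ,
\end{equation}
which is continuous in $h$ because each set $\{xf(a)=h\}$ has zero area. So $H_n\le h$ with conditional probability $e^{-\mu_n(h)}$. Given $H_n$, the other tasks are Poisson on the part with lower priority, which proves the claim.

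We may therefore generate the executed priorities by $H_n=\min\{h\ge0:\mu_n(h)\le\xi_n\}$, where $(\xi_n)_{n\in\mathbb Z}$ are independent exponential variables of mean one. We use the same $\xi_n$ for all $m$. By induction $H_n$ and $\Theta_n$ are then nondecreasing in $m$, and
\begin{equation}\label{eq:L}
L(t)=\lim_{m\to\infty}\E\int_0^1\min\{t,\Theta_0(x)\}\,dx .
\end{equation}
The area $Z_n=\int_0^1\Theta_n(x)dx$ obeys $Z_n=(Z_{n-1}+1-\xi_n)^+$ for $n>-m$. Let $W$ be the two-sided walk with $W_0=0$ and steps $W_n-W_{n-1}=1-\xi_n$, which have mean zero and variance one. Then
\begin{eqnarray}
Z_n-Z_i&\ge&W_n-W_i\qquad(-m\le i\le n),\label{eq:Zlow}\\
Z_0-Z_i&\le&R_k\equiv\max_{-2^{k+1}\le j\le0}(-W_j)\qquad(-2^{k+1}\le i\le0),\label{eq:Zup}
\end{eqnarray}
and Doob's inequality gives $\E R_k^4\le C4^k$.

\subsubsection{Upper bound on the waiting time}

Define
\begin{equation}
M_k=\min_{-2^k\le n\le0}H_n .
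\end{equation}
This sequence is nonincreasing and vanishes once $2^k\ge m$. For a band of priorities $J=(h',h]$, put
\begin{equation}
\theta_J(x)=|\{a>0:xf(a)\in J\}|,\qquad B_T(J)=\int_0^1\min\{T,\theta_J(x)\}\,dx .
\end{equation}
If $J$ contains $N$ disjoint bands $J_1,\dots,J_N$, then
\begin{equation}\label{eq:super}
B_{NT}(J)\ge B_T(J_1)+\dots+B_T(J_N).
\end{equation}

Suppose that $H_n\ge H_i$ for $i\le n\le0$. Then $g(H_n/x)\ge\Theta_i(x)$, and Eq.~\eqref{eq:Theta} gives $\Theta_n\ge\Theta_i$ throughout this interval. We apply this in two ways.

First, if $M_{k+1}<M_k$, take $i\in[-2^{k+1},-2^k)$ with $H_i=M_{k+1}$. During the last $2^k$ steps $H_n\ge M_k$, so
\[
\Theta_0(x)\ge\min\{\Theta_i(x)+2^k,\ g(M_k/x)\}\ge\Theta_i(x)+\min\{2^k,\theta_{(M_{k+1},M_k]}(x)\}.
\]
Integrating and using Eq.~\eqref{eq:Zup}, we find
\begin{equation}\label{eq:dip}
B_{2^k}\big((M_{k+1},M_k]\big)\le R_k ,
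\end{equation}
which is trivial if $M_{k+1}=M_k$.

Second, let $t=2^k$ and take $i\in[-t,0]$ with $H_i=M_k$. Then $\min\{t,\Theta_0\}\le\min\{t,\Theta_i\}+\Theta_0-\Theta_i$ and $\Theta_i(x)\le g(M_k/x)$. Hence
\begin{equation}\label{eq:young}
\int_0^1\min\{t,\Theta_0(x)\}\,dx\le1+\Psi_t(M_k)+R_k,\qquad \Psi_T(h)\equiv\int_1^{T+1}\min\Big\{1,\frac{h}{f(a)}\Big\}da .
\end{equation}

Now $\Psi_T(h)-\Psi_T(h')$ is the area of the set $\{0<x<1,\ 1<a<T+1,\ h'<xf(a)\le h\}$, so it is at most $B_T((h',h])$. Let
\begin{equation}
\Phi(T)=\int_1^{T+1}\frac{da}{f(a)},\qquad \phi_j=\frac{2^{j/2}}{\Phi(2^j)} .
\end{equation}
For almost every $h$ we have $\Psi_T'(h)/\Phi(T)=[1-b(h)/\Phi(T)]^+$, where $b(h)$ is the integral of $1/f$ over $\{a\ge1:f(a)\le h\}$. This expression is nondecreasing in $T$. With Eq.~\eqref{eq:dip}, it follows that
\[
\Psi_t(M_j)-\Psi_t(M_{j+1})\le\frac{\Phi(t)}{\Phi(2^j)}\,R_j\qquad(j\ge k).
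\]
Summing over $j$ and using Eqs.~\eqref{eq:L} and~\eqref{eq:young}, we obtain
\begin{equation}\label{eq:upper}
L(t)\le\frac{C\sqrt t}{\phi_k}\sum_{j=k}^{l}\phi_j+\sup_m\E\,\Psi_t(M_l),\qquad t=2^k,\quad k\le l\le\infty ,
\end{equation}
where the last term is absent for $l=\infty$.

Under the hypothesis of Theorem~\ref{thm:main}(c) we have $\Phi(T)\asymp T/f(T+1)$, so $\phi_j/\phi_k\le C2^{-(j-k)(1/2-\beta)}$. Taking $l=\infty$ gives $L(t)\le C\sqrt t$ for dyadic $t$, and hence for all $t$. This proves (c). In particular, bounded profiles are flowing and satisfy Eq.~\eqref{eq:main}.

It remains to treat profiles increasing to infinity. We will show that \eqref{eq:S} implies Eq.~\eqref{eq:main}, and that \eqref{eq:S} holds unless the queue is jammed. Together these give (a) and (b).

\subsubsection{Sufficiency of the condition}

We begin by relating $B_T$ to $D_T$. Let $J=(h-w,h]$ with $0<w\le h\le f(s)$ and $s\ge1$. Since $f$ is unbounded, the ages at which $xf(a)\in J$ form a bounded interval, and $\min\{T,\theta_J(x)\}$ is the length of the part where $xf(a+T)>h$. Thus
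\[
B_T(J)=\int_0^\infty\big|\{x\in(0,1):h-w<xf(a)\le h<xf(a+T)\}\big|\,da .
\]
For $a\ge s$ the integrand is $\min\{w/f(a),\,h/f(a)-h/f(a+T)\}$, which is the integrand of $hD_T(w/h)$. For $a<s$ the two integrands are bounded by $1$ and by $w/f(1)$, respectively. Hence
\begin{equation}\label{eq:BD}
hD_T(w/h)-\frac{sw}{f(1)}\le B_T(J)\le hD_T(w/h)+s .
\end{equation}
We also read from Eq.~\eqref{eq:D} that $hD_T(w/h)$ is nondecreasing in $h$, that $D_T$ is continuous, nondecreasing, and concave with $D_T(0)=0$, and that $D_T\le\Phi(T)$.

Assume \eqref{eq:S}, and suppose first that $\sum_j\phi_j<\infty$. The tails $\sigma_k=\sum_{j\ge k}\phi_j$ are positive, tend to zero, and satisfy $\sigma_{k+1}=\sigma_k(1-\phi_k/\sigma_k)$. So $\sum_k\phi_k/\sigma_k=\infty$, and $\sigma_k/\phi_k\le k^2$ infinitely often. Equation~\eqref{eq:upper} with $l=\infty$ then gives Eq.~\eqref{eq:main}.

Suppose next that $\sum_j\phi_j=\infty$. Put $K=2/c$, let $t=2^k$ be large, and let $\tilde M_j$ be the point of $[K,f(t+1)]$ nearest to $M_j$. By Eq.~\eqref{eq:BD}, every band of width $K\delta_i$ inside this interval satisfies
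\begin{equation}\label{eq:band}
B_{2^i}\ge KD_{2^i}(\delta_i)-Ct\ge2^{i/2}\qquad(i\ge3k).
\end{equation}
For $j\ge4k$, let $r_j$ be the least integer $r\ge0$ with $R_j<2^{(j+r)/2}$. The fourth moment bound gives $\Pr(r_j\ge r)\le C4^{-r}$. If $r=r_j\le j-3k$, then
\begin{equation}\label{eq:step}
\tilde M_j-\tilde M_{j+1}\le2^{r}K\delta_{j-r}.
\end{equation}
Otherwise $(M_{j+1},M_j]$ would contain $2^r$ disjoint bands satisfying Eq.~\eqref{eq:band} with $i=j-r$. Equation~\eqref{eq:super} would then give $B_{2^j}\ge2^{(j+r)/2}>R_j$, contradicting Eq.~\eqref{eq:dip}.

The probability that $r_j>j-3k$ for some $j\ge4k$ is at most $C/t^2$, and on this event we use $\Psi_t\le t$. On its complement we use that $\Psi_t$ is constant above $f(t+1)$, and sum Eq.~\eqref{eq:step}:
\[
\Psi_t(M_{4k})\le\Phi(t)\tilde M_{4k}\le K\Phi(t)\Big(1+\sum_{j\ge4k}2^{r_j}\delta_{j-r_j}\Big).
\]
The last sum has mean at most $C\sum_r2^{-r}\sum_i\delta_i<\infty$ there. Thus $\E\Psi_t(M_{4k})\le C\Phi(t)=C\sqrt t/\phi_k$, uniformly in $m$.

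Moreover, \eqref{eq:S} and $D_T\le\Phi(T)$ give $\phi_j\le1/c$ for large $j$. Equation~\eqref{eq:upper} with $l=4k$ therefore yields $L(t)\le Ck\sqrt t/\phi_k$. Since $\sum_k\phi_k=\infty$, we have $\phi_k\ge k^{-3/2}$ infinitely often, and Eq.~\eqref{eq:main} follows again.

\subsubsection{Necessity of the condition}

Assume that the queue is not jammed. The limits $H_n^\infty=\lim_mH_n$ form a stationary ergodic sequence, being shifts of a function of $(\xi_n)$. If they were almost surely infinite, Eqs.~\eqref{eq:Theta} and~\eqref{eq:L} would give $L(t)=t$ for all $t$, which is a jam. So $\Pr(H_0^\infty\le K)>0$ for some $K>0$, and by ergodicity $\Pr(\sup_mM_k\le K)\to1$ as $k\to\infty$.

Write $T=2^k$, and let $\mathcal A_k$ be the event that $W_n-W_{-2T}\ge\sqrt T$ for all $n\in[-T,0]$. By Donsker's theorem $\Pr(\mathcal A_k)$ tends to some $\pi_0>0$. Choose $s\ge1$ with $f(s)\ge K$. Then choose $k_1$ so large that $2^{k_1/2}\ge16s$, that $\Pr(\mathcal A_k)\ge\pi_0/2$ for $k\ge k_1$, and that $\mathcal E=\{\sup_mM_{k_1}\le K\}$ has probability at least $1-\pi_0/4$.

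For $k\ge k_1$ define the deterministic number
\begin{equation}
\eta_k=\min\{w\ge0:KD_T(w/K)\ge\sqrt T/16\},
\end{equation}
with $\eta_k=\infty$ if there is no such $w$. It suffices to show that $\sum_k\eta_k<\infty$, since \eqref{eq:S} then holds with $\delta_k=\eta_k/K$. By Eq.~\eqref{eq:BD} and the concavity of $D_T$, for any band $J\subset(0,K]$ and any real $N\ge1$,
\begin{equation}\label{eq:eta}
B_T(J)\ge N\sqrt T/8\quad\text{implies}\quad\eta_k\le|J|/N .
\end{equation}

We now work on $\mathcal E$ with $m$ fixed. Let $\theta_j=\theta_{(M_{j+1},M_j]}$, and put
\[
U_k=\{x\in(0,1):\theta_j(x)>2^{j-1}\text{ for some }j\ge k+2\},\qquad u_k=|U_k| .
\]
The sets $U_k$ decrease and are eventually empty. If $x\notin U_k$ and $2^j\le-i\le2^{j+1}$ with $j\ge k+1$, then
\[
g(H_i/x)\ge g(M_{k+2}/x)-\sum_{l=k+2}^{j}\theta_l(x)\ge g(M_{k+2}/x)-(2^j-2T).
\]
As $-2T-i\ge2^j-2T$, Eq.~\eqref{eq:Theta} shows that $\Theta_{-2T}(x)\ge g(M_{k+2}/x)$ for $x\notin U_k$.

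Consider an index $k\ge k_1$ with $2T\le m$ for which $\mathcal A_k$ occurs. Take $n\in[-T,0]$ with $H_n=M_k$, so that $\Theta_n(x)\le\min\{g(M_k/x),\,\Theta_{-2T}(x)+2T\}$. Using Eq.~\eqref{eq:Zlow} and $B_{2T}\le2B_T$, we get
\begin{equation}
\sqrt T\le Z_n-Z_{-2T}\le2B_T\big((M_{k+2},M_k]\big)+2Tu_k .
\end{equation}
One of the last two terms is at least $\sqrt T/2$. If it is the first, Eq.~\eqref{eq:eta} gives $\eta_k\le M_k-M_{k+2}$. The sum of $\eta_k$ over such indices is at most $2K$.

If it is the second, then $N=4\sqrt T\,u_k\ge1$. Let $k'>k$ be the first index with $u_{k'}\le u_k/2$. Every weight in $U_k\setminus U_{k'}$ spends a time of at least $T$ in the band $(M_{k'+2},M_{k+2}]$, so this band has $B_T\ge Tu_k/2=N\sqrt T/8$. By Eq.~\eqref{eq:eta},
\begin{equation}
\eta_k\le\frac{1}{4\cdot2^{k/2}u_k}\sum_{i=k}^{k'-1}(M_{i+2}-M_{i+3}).
\end{equation}
For $k\le i<k'$ we have $u_k/2<u_i\le u_k$. The coefficient of $M_{i+2}-M_{i+3}$ is thus at most $1/(4\cdot2^{k/2}u_i)$, and this bound is less than $2$. For fixed $i$ these bounds are distinct terms of a geometric sequence, so their sum over $k$ is less than $2/(1-2^{-1/2})<7$. The indices of this kind therefore contribute at most $7K$.

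Letting $m\to\infty$, we conclude that $\sum_{k\ge k_1}\eta_k\mathbf 1_{\mathcal A_k}\le9K$ on $\mathcal E$. Since $\Pr(\mathcal A_k\cap\mathcal E)\ge\pi_0/4$, taking expectations gives $\sum_{k\ge k_1}\eta_k\le36K/\pi_0$. This completes the proof of Theorem~\ref{thm:main}.

\subsubsection{Smooth and stepwise profiles}

Suppose that $f$ is nondecreasing and that, for large $a$, it is continuously differentiable with
\begin{equation}\label{eq:regular}
0<\beta_1\le\frac{af'(a)}{f(a)}\le\beta_2<1 .
\end{equation}
Changing $f$ on a bounded interval changes $D_T(\delta)$ by a uniformly bounded amount, so we may assume Eq.~\eqref{eq:regular} for all $a\ge1$. Then $1-f(a)/f(a+T)\asymp\min\{1,T/a\}$, and for $0<\delta\le1\le T$,
\[
D_T(\delta)\asymp\delta\int_1^{T/\delta}\frac{da}{f(a)}+T\int_{T/\delta}^\infty\frac{da}{af(a)}\asymp\frac{T}{f(T/\delta)} .
\]
Because $g(2u)\asymp g(u)$ for large $u$, condition \eqref{eq:S} is equivalent to $\sum_j2^j/g(2^{j/2})<\infty$, that is, to $\int^\infty u\,du/g(u)<\infty$. The substitution $u=f(a)$ turns this into $\int^\infty f(a)^2a^{-2}da<\infty$.

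Now consider the staircase $\hat f(a)=f(2^{\lfloor\log_2a\rfloor})$, for which a priority is revised only when the age doubles. The integrand in Eq.~\eqref{eq:D} vanishes unless $(a,a+T]$ contains a power of two, and in that case it is $\asymp\delta/f(a)$. For dyadic $T$ this happens on $[1,2T)$ and on the intervals $[2^i-T,2^i)$ with $2^i>2T$. So $D_T(\delta)\asymp\delta T/f(T)$, and \eqref{eq:S} is equivalent to $\sum_jf(2^j)2^{-j/2}<\infty$. We have proved two different integral tests.

\begin{corollary}\label{cor}
Let $f$ be nondecreasing and satisfy Eq.~\eqref{eq:regular} for large $a$. Then
\[
f\text{ jams}\iff\int^\infty\frac{f(a)^2}{a^2}\,da=\infty,\qquad
\hat f\text{ jams}\iff\int^\infty\frac{f(a)}{a^{3/2}}\,da=\infty .
\]
\end{corollary}

For example, a profile equal to $\sqrt a/\ln a$ for large $a$ is flowing. Its staircase jams, although $f/\sqrt2\le\hat f\le f$ for large $a$. No criterion based only on the order of growth can therefore replace \eqref{eq:S}.

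\subsection{Power-law increasing priority}

Finally, let $f(a)=a^\beta$ with $\beta>0$, the unbounded case of Ref.~\cite{Jo2012}. For $\beta\ge1$ we have $D_T\le\Phi(T)\le\ln(T+1)$, so \eqref{eq:S} fails. With Corollary~\ref{cor}, the queue is flowing exactly when $\beta<1/2$. We now take $0<\beta<1$ and solve the recursion~\eqref{eq:Theta} by a convex minorant. A related connection with convex hulls was found for fixed priorities in Ref.~\cite{Formentin2015}.

Put $p=1/\beta$, so that $g(u)=u^p$. Let $\kappa_j^{(n)}\ge0$ be the slope on $[j-1,j]$ of the greatest convex minorant of $(H_i^p)_{-m\le i\le n}$. The minimum in Eq.~\eqref{eq:Theta} is unchanged when $H^p$ is replaced by this minorant. Hence
\[
\Theta_n(x)=\sum_{-m<j\le n}\min\{1,\kappa_j^{(n)}x^{-p}\},\qquad Z_n=\sum_{-m<j\le n}\Lambda(\kappa_j^{(n)}),
\]
where $\Lambda(\kappa)=\int_0^1\min\{1,\kappa x^{-p}\}dx$. On $[0,1]$ we have $\Lambda(\kappa)=(\kappa^\beta-\beta\kappa)/(1-\beta)$, which increases strictly from $0$ to $1$.

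Adding points on the right can only lower the slopes of a convex minorant. So $\kappa_j^{(n)}\ge\kappa_j^{(0)}$ for $j\le n\le0$, with equality when $n$ is a vertex of the final minorant. The convex function $n\mapsto\sum_{j\le n}\Lambda(\kappa_j^{(0)})$ thus lies below $Z$, meets it at those vertices, and is linear between them. It is therefore the convex minorant of $Z$.

As $Z$ is $W$ minus its running minimum, this minorant has slopes $z_j^+$, where $z_j<1$ are the slopes of the convex minorant of $W$ on $[-m,0]$. We arrive at
\begin{equation}\label{eq:exact}
\Theta_0(x)=\sum_{-m<j\le0}\psi_x(z_j),\qquad\psi_x(z)\equiv\min\{1,\Lambda^{-1}(z^+)\,x^{-p}\}.
\end{equation}
We will use that $\Lambda^{-1}(z)\le z^p$, and that $\Lambda^{-1}(z)\sim[(1-\beta)z]^p$ as $z\to0$.

We also need a theorem of Abramson and Pitman~\cite{Abramson2011}. Take a walk with independent steps of a common continuous law, and an independent length with $\Pr(m\ge n)=q^n$. Then the lengths and increments $(\ell,w)$ of the faces of its convex minorant form a Poisson process of intensity $q^\ell\ell^{-1}\Pr(W_\ell\in dw)$. Letting $q\to1$, we find for $\Theta(x)=\lim_m\Theta_0(x)$ and $s>0$
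\begin{equation}\label{eq:LT}
-\ln\E e^{-s\Theta(x)}=\sum_{\ell\ge1}\frac1\ell\,\E\big[1-e^{-s\ell\psi_x(W_\ell/\ell)}\big].
\end{equation}

Consider first $\beta<1/2$, that is, $p>2$. Since $\E\psi_x(W_\ell/\ell)\le C\min\{1,(\ell x^2)^{-p/2}\}$, we have $\E\Theta(x)\le Cx^{-2}$. Put $y=x/(1-\beta)$. As $x\to0$, $\psi_x(yz)$ tends locally uniformly to $\psi(z)=\min\{1,(z^+)^p\}$. We set $\ell=\lceil u/y^2\rceil$ in Eq.~\eqref{eq:LT} and apply the central limit theorem, with the above bound for domination:
\begin{eqnarray}
-\ln\E e^{-sy^2\Theta(x)}&\to&\int_0^\infty\!dz\int_0^\infty\!\frac{du}{\sqrt{2\pi u}}\,e^{-uz^2/2}\big(1-e^{-su\psi(z)}\big)\nonumber\\
&=&\int_0^\infty\Big(\frac1z-\frac1{\sqrt{z^2+2s\psi(z)}}\Big)dz=\nu\ln\frac{1+\sqrt{1+2s}}2 ,
\end{eqnarray}
where $\nu=1/(1-2\beta)$. In the last step, the ranges $z>1$ and $z<1$ contribute $1$ and $2/(p-2)$ times the logarithm, by the substitution $v=2s\psi(z)/z^2$.

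Thus $y^2\Theta(x)$ converges in law to a variable $\Xi$ with $\E e^{-s\Xi}=[(1+\sqrt{1+2s})/2]^{-\nu}$. With $s=2v(v-1)$,
\[
\E\sqrt\Xi=\int_0^\infty\frac{\E[\Xi e^{-s\Xi}]}{\sqrt{\pi s}}\,ds=\frac{\nu}{\sqrt{2\pi}}\int_1^\infty\frac{v^{-\nu-3/2}}{\sqrt{v-1}}\,dv=\frac{\nu\,\Gamma(\nu+1)}{\sqrt2\,\Gamma(\nu+3/2)} .
\]
Now put $x=v/\sqrt t$ in Eq.~\eqref{eq:L}. Dominated convergence, with the bound $\min\{1,C/v^2\}$, gives
\[
\frac{L(t)}{\sqrt t}\to\int_0^\infty\E\min\Big\{1,\frac{(1-\beta)^2\,\Xi}{v^2}\Big\}dv=2(1-\beta)\,\E\sqrt\Xi .
\]
Since $G$ is monotone, $\sqrt t\,G(t)$ tends to half of this limit.

Consider next $1/2<\beta<1$, that is, $1<p<2$. Let $b_m=m^{1-p/2}$ and $\zeta_m(u)=\sqrt m\,z_{\lceil mu\rceil-m}$. Equation~\eqref{eq:exact} becomes
\[
\frac{\Theta_0(x)}{b_m}=\int_0^1m^{p/2}\,\psi_x\big(\zeta_m(u)/\sqrt m\big)\,du ,
\]
where the integrand is at most $(\zeta_m^+/x)^p$. By Donsker's theorem we may couple the rescaled walks so that they converge uniformly to a standard Brownian motion on $[0,1]$. Their convex minorants converge to its convex minorant $\mathcal C$, so $\zeta_m\to\mathcal C'$ almost everywhere.

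Comparing powers of $q$ in the Poisson description gives, for $p<p'<2$,
\[
\E\int_0^1(\zeta_m^+)^{p'}du=m^{p'/2-1}\sum_{\ell=1}^m\E\,(W_\ell^+/\ell)^{p'}\le C .
\]
The integrands are thus uniformly integrable, and $\Theta_0(x)/b_m$ converges in law to $(Y/x)^p$, where
\begin{equation}\label{eq:Y}
Y=(1-\beta)\Big(\int_0^1[\mathcal C'(u)^+]^{1/\beta}du\Big)^{\beta}.
\end{equation}
Here $\E Y<\infty$ by Fatou's lemma, and $Y>0$ because the Brownian minimum is almost surely not at time $1$.

A typical task arriving in the $m$th step after an empty start has a waiting time $\tau_m$ with $\Pr(\tau_m\ge t)=G_{m+t-1}(t)$. Also $G_m(t)=\int_0^1dx\int_{t-1}^t\Pr(\Theta_0(x)>a)\,da$, and $1\ll b_m\ll m$. So $\tau_m/b_m$ converges in law to $(Y/x)^p$, with $x$ uniform and independent of $Y$. We collect the results.

\begin{theorem}\label{thm:power}
Let $f(a)=a^\beta$ with $\beta>0$. The queue is jammed if and only if $\beta\ge1/2$. For $\beta<1/2$,
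\begin{equation}\label{eq:amplitude}
\lim_{t\to\infty}\sqrt t\,\Pr(\tau\ge t)=\frac{\Gamma(\nu+2)}{2^{3/2}\,\Gamma(\nu+3/2)},\qquad\nu=\frac1{1-2\beta}.
\end{equation}
For $1/2<\beta<1$ and $v>0$, with $Y$ as in Eq.~\eqref{eq:Y},
\begin{equation}
\lim_{m\to\infty}\Pr\big(\tau_m\ge v\,m^{1-1/(2\beta)}\big)=\E\min\{1,Yv^{-\beta}\}.
\end{equation}
This limit is asymptotic to $\E[Y]\,v^{-\beta}$ as $v\to\infty$, which corresponds to $\alpha=1+\beta$.
\end{theorem}

The amplitude in Eq.~\eqref{eq:amplitude} diverges as $[8(1-2\beta)]^{-1/2}$ on approaching the jam.

\section{Implications for Empirical Analysis}
\label{sec:empirical}

We analyze no new data, but the theorems bear on the two applications in Ref.~\cite{Jo2012}. The updating times of arXiv papers were associated there with decreasing priorities. In the present model, Eqs.~\eqref{eq:lower} and~\eqref{eq:fading} confine $L(t)/\sqrt t$ to one fixed interval for all decreasing profiles. The asymptotic exponent thus carries no information on how fast interest fades. This does not conflict with the fitted exponents near $1$, which describe short times.

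The processing times of journal papers were associated with increasing priorities through $\alpha=\beta+2$. The fitted values $\alpha\approx2.7$ and $3.2$ correspond to $\beta\approx0.7$ and $1.2$, both above our threshold. An agent whose tasks all aged at these rates would jam at the critical load. Reading an aging rate from a tail exponent therefore requires knowledge of the load and of the competing tasks. Theorem~\ref{thm:power} suggests a test: its tunable exponent $1+\beta$ is accompanied by typical waiting times that grow with the age of the list.

\section{Conclusion}
\label{sec:conclusion}

We have classified monotone time-varying priorities of the form $xf(a)$, with uniform weights, in a queue with Poisson arrivals at the critical load. No such profile produces a proper long-time waiting law with an exponent other than $3/2$. A profile can change the amplitude of the tail, or it can jam the queue, and condition~\eqref{eq:S} decides exactly when an unbounded increasing profile does so. For power laws the transition is at $\beta=1/2$. The tunable stationary exponents of a single aging task thus do not survive when all tasks persist and follow the same profile.

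Outside the hypothesis of Theorem~\ref{thm:main}(c), we have identified the only possible exponent without claiming that an exponent exists. The exact amplitude for power-law decreasing priorities remains open. Nonmonotone profiles, which could describe reminders or changes of mood, are also not covered by our proofs.

\end{document}
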